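\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sL}{\mathsf{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Arithmetic phase discrepancies in a unitary matrix model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the average of $\det(1-tU)^{-\beta_1}\det(1-tU^{-1})^{-\beta_2}$ over $U(K)$, for $0<t<1$, when $\beta_1/K\to a$ and $\beta_2/K\to b$ with $0<a<\min(1,b)$. For integer $\beta_1$ it is given by the Cauchy identity, and we determine how far this evaluation extends to real exponents. It holds asymptotically below an explicit value of $t$. Above that value, for almost all parameters, the average is larger in modulus by a factor $e^{\Delta K^2+o(K^2)}$, and we compute $\Delta>0$. In an interval of $t$ the free energy depends on how fast the exponents approach the integers, and it can have a continuum of limit points. When $a+b>2$ and the exponents are not exponentially close to integers, this interval fills with zeros of the partition function and ends in a transition of order $5/2$. Across $a=1$, with $bt^2>1$, such exponents give a logarithmically divergent second derivative, whereas integer exponents give a first order transition.
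\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Matrix integrals with characteristic polynomial insertions connect random matrix theory with random partitions, tilings and gauge theory. The number of insertions is an integer in these applications, but at large rank only its ratio to the rank seems to matter, and it is commonly treated as a real parameter. In this work we find the precise limit of this practice in a unitary matrix model whose weight is analytic and nowhere zero on the circle.

Let $0<t<1$ and $\xi=t^2$. The $H$-model of Santilli and Tierz \cite{ST} is
\begin{align}
\cZ_K&=\int_{U(K)}\det(1-tU)^{-\beta_1}\det(1-tU^{-1})^{-\beta_2}\,\dd U \notag\\
&=\sum_{\mathrm{length}(Y)\le K}\xi^{|Y|}\prod_{(i,j)\in Y}\frac{(\beta_1+j-i)(\beta_2+j-i)}{\mathrm{hook}(i,j)^2}. \label{eq:Z}
\end{align}
The second line is the character expansion. It runs over partitions $Y$, and its terms are the weights of the $z$-measure \cite{BO}, which for general real exponents have both signs. By the Cauchy identity the unrestricted sum is $(1-\xi)^{-\beta_1\beta_2}$. We take $K\to\infty$ with
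\begin{equation}\label{eq:scaling}
\beta_1/K\to a=\gamma(1-v),\qquad \beta_2/K\to b=\gamma(1+v),\qquad \gamma>0,\ 0<v<1,
\end{equation}
and write
\[
\cF_K=K^{-2}\log|\cZ_K|,\qquad \cF_0=-ab\log(1-\xi).
\]
If $\beta_1\le K$ is a positive integer, the terms excluded from \eqref{eq:Z} vanish, so $\cZ_K=(1-\xi)^{-\beta_1\beta_2}$ and $\cF_K\to\cF_0$.

In the symmetric case $v=0$, the free energy equals $\cF_0$ up to a third order transition at $\gamma=(1+t)/2t$ \cite{Baik,ST}. For $v\neq0$ the weight is complex. The saddle point analysis of \cite[Sec.~2.4, App.~B.3]{ST} again finds $\cF_0$ up to $\gamma=(1+t)/2t$, followed by a second order transition. It rests on the premise that integrality of the exponents is irrelevant at large $K$ \cite[Sec.~2.2]{ST}. We show that the premise fails, and we find where. In the range $\gamma<1/(1-v)$, that is $a<1$, the answer is governed by
\[
v_c=\frac{1-t^2}{1+t^2}.
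\]
If $v\le v_c$, the free energy is $\cF_0$ throughout this range, for all real exponents. If $v>v_c$, this remains true below an explicit coupling $\gamma_1$. Above $\gamma_1$, for almost all parameters, the free energy is strictly larger. Since $\gamma_1\to0$ as $t\to1$ at fixed $v$, the failure reaches arbitrarily weak coupling.

The quantities that the large $K$ limit retains are
\begin{equation}\label{eq:r}
r_j=-\lim_{K\to\infty}K^{-1}\log|\sin\pi\beta_j|\in[0,\infty],\qquad j=1,2.
\end{equation}
We call the exponents \emph{generic} if $r_1=r_2=0$. Half-integers are generic, and so is $(\beta_1,\beta_2)=(aK,bK)$ for almost every $(a,b)$. For generic exponents and $a<1$ we compute the free energy for almost every $t$ (Theorem \ref{thm:main}). When $v>v_c$, increasing $\gamma$ crosses three critical surfaces, with singularities
\[
\epsilon^2/|\log\epsilon|,\qquad \epsilon^{5/2},\qquad \epsilon^2\log\epsilon
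\]
at distance $\epsilon$. Integer exponents see nothing at the first two and a first order transition at the third. Below the second surface we obtain the free energy for every value of $(r_1,r_2)$.

For integer exponents with $a>1$ the model reduces to the Meixner ensemble with a hard wall. Its free energy is known from Johansson \cite{Jo} and Colomo and Pronko \cite{CP}, and down to the constant term from Byun, Charlier, Moreillon and Simm \cite{BCMS}. Those works concern positive weights. Sensitivity to rates such as \eqref{eq:r} was discovered by Kuijlaars and McLaughlin for the zeros of Laguerre polynomials \cite{KM}. The work closest to ours is that of \'Alvarez, Mart\'inez Alonso and Medina \cite{AMM1,AMM2} on the non-Hermitian Penner model. There the partition function is a product of Barnes functions and the free energy is linear in the rate. Our transition at $a=1$ is the counterpart of the one they find. The $H$-model has no such closed form. To our knowledge, the threshold at which arithmetic starts to matter, the elliptic phase that follows it and the transition of order $5/2$ are new.

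The main tool is an exact product over the spectrum of a real Sturm--Liouville operator. Its ingredients come from time and band limiting: a commuting differential operator \cite{Gr}, Fuchs' formula for the derivative of an eigenvalue \cite{Fu}, and semiclassical analysis as in \cite{Sl}. An elliptic regime controlled by an exponentially small parameter also occurs for the sine kernel \cite{BDIK}.

\section{The $H$-model with real exponents}

We begin at finite rank and then pass to the limit. The semiclassical estimates, the period integrals and the analysis of a discrete ensemble are deferred to Appendices \ref{app:spec}, \ref{app:per} and \ref{app:disc}.

\subsection{Prologue: An exact product}

Let $K\ge1$, $\beta_1,\beta_2\in\mathbb R$ and $0<\xi<1$. Put
\[
n=\beta_1-K,\qquad \rho(s)=s^K(1-s)^{\beta_2-\beta_1},\qquad p(s)=s(1-s)(\xi-s),
\]
and consider the Heun operator
\begin{equation}\label{eq:L}
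L=-\frac1\rho\,\partial_s\,\rho p\,\partial_s-(n-1)(\beta_2+1)(\xi-s)
\end{equation}
on $L^2((0,\xi),\rho\,\dd s)$, with boundedness at the endpoints as boundary condition. This is a Sturm--Liouville problem of Jacobi type, with simple eigenvalues $K^2E_0<K^2E_1<\cdots$. The normalized real eigenfunctions $\psi_k$ form a basis, are analytic on $[0,\xi]$ and do not vanish at the endpoints. In the variable $z=s/\xi$ the problem depends analytically on $\xi\in[0,1)$. At $\xi=0$ its eigenfunctions are the Jacobi polynomials for the weight $z^K$ on $[0,1]$. Define
\[
\chi_k(\xi)=\xi\rho(\xi)\psi_k(\xi)^2>0,\qquad m_k=K+2k+1=\chi_k(0).
\]

\begin{proposition}\label{prop:product}
We have $\cZ_K=(1-\xi)^{-\beta_1\beta_2}\prod_{k\ge0}(1-\lambda_k(\xi))$, where
\begin{equation}\label{eq:lambda}
\lambda_k(\xi)=\frac{\binom{\beta_1+k}{m_k}\binom{\beta_2+k}{m_k}}{\binom{K+2k}{k}^{2}}\;\xi^{m_k}\exp\int_0^\xi\bigl(\chi_k(s)-m_k\bigr)\frac{\dd s}{s}.
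\end{equation}
\end{proposition}

All signs, and all the sensitivity to integers, are in the binomial coefficients.

\begin{proof}
Suppose first that $n\ge1$ and $\beta_2-\beta_1\ge0$ are integers. The substitution $U\mapsto(U+t)(1+tU)^{-1}$ gives
\[
(1-\xi)^{\beta_1\beta_2}\cZ_K=(1-\xi)^{n(\beta_2-K)}\int_{U(K)}\det(1+tU)^{n}\det(1+tU^{-1})^{\beta_2-K}\dd U .
\]
The right side is the normalized $E$-model of \cite{ST}. It is the probability that the geometric last passage time with parameter $\xi$ in an $n\times(\beta_2-K)$ rectangle is at most $K$ \cite{Jo}. By \cite[Thm.~2.5]{BCMS}, it equals the probability that the $n$-point Jacobi unitary ensemble with weight $\rho$ on $(0,1)$ has no point in $(0,\xi)$. Hence
\begin{equation}\label{eq:fred}
(1-\xi)^{\beta_1\beta_2}\cZ_K=\det(1-\cK)_{L^2((0,\xi),\rho)},
\end{equation}
where $\cK$ is the reproducing kernel of the polynomials of degree less than $n$. Let
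\[
f={}_2F_1(-n,\beta_2+1;K+1;s),\qquad \tilde f=s(1-s)f'+nsf .
\]
Then $f$ is the Jacobi polynomial of degree $n$, and $\tilde f$ is a combination of those of degrees $n$ and $n-1$. The Christoffel--Darboux formula gives
\begin{equation}\label{eq:kernel}
\cK(s,s')=-\binom{\beta_1}{K}\binom{\beta_2}{K}\frac{\tilde f(s)f(s')-f(s)\tilde f(s')}{s-s'} .
\end{equation}
The constant is fixed by the coefficient of $\xi^{K+1}$ in \eqref{eq:fred}, which says that $\cK(0,0)=(K+1)\binom{\beta_1}{K+1}\binom{\beta_2}{K+1}$.

The kernel satisfies two identities:
\begin{gather}
L_s\cK=L_{s'}\cK, \label{eq:comm}\\
\cK_{K,\beta_1,\beta_2}(s,s')=\cK(0,0)\varphi(s)\varphi(s')+ss'\,\cK_{K+2,\beta_1+1,\beta_2+1}(s,s'), \label{eq:rank}
\end{gather}
with $\varphi={}_2F_1(1-n,\beta_2+1;K+2;s)$. The first holds because $L$ is symmetric on polynomials in $L^2((0,1),\rho)$ and preserves those of degree less than $n$. The second splits this space into the polynomials vanishing at $0$ and their orthogonal complement.

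Now take \eqref{eq:kernel} as the definition of $\cK$ for real exponents. The Taylor coefficients of both sides of \eqref{eq:fred}, \eqref{eq:comm} and \eqref{eq:rank} are polynomials in $(\beta_1,\beta_2)$, and the series converge in the unit disc or bidisc. The three identities therefore hold for all real exponents.

By \eqref{eq:comm}, $\cK\psi_k=\lambda_k\psi_k$ for some real $\lambda_k$. The kernel is analytic, hence of trace class, and \eqref{eq:fred} becomes the stated product. Differentiating $\lambda_k=\langle\psi_k,\cK\psi_k\rangle$ and $\langle\psi_k,\psi_k\rangle=1$ in $\xi$ gives
\[
\lambda_k'=2\lambda_k\rho(\xi)\psi_k(\xi)^2+2\lambda_k\langle\psi_k,\partial_\xi\psi_k\rangle=\lambda_k\chi_k/\xi .
\]

It remains to find the limit of $\xi^{-m_k}\lambda_k$ as $\xi\to0$. Iterating \eqref{eq:rank} and passing to $z=s/\xi$, the operator $\cK$ becomes
\[
\sum_{j\le k}m_j\binom{\beta_1+j}{m_j}\binom{\beta_2+j}{m_j}\xi^{m_j}\,\varphi_j\otimes\varphi_j+O(\xi^{m_k+2}),\qquad \varphi_j=z^j+O(\xi).
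\]
Pair the eigenvalue equation with the component $\varphi_k^\perp$ of $\varphi_k$ orthogonal to $\varphi_0,\dots,\varphi_{k-1}$. Only the term $j=k$ survives in the sum. As $\xi\to0$, $\varphi_k^\perp$ tends to the monic Jacobi polynomial of degree $k$, whose squared norm is $m_k^{-1}\binom{K+2k}{k}^{-2}$. The products $\langle\psi_k,\varphi_k\rangle$ and $\langle\psi_k,\varphi_k^\perp\rangle$ have the same nonzero limit. This gives the prefactor in \eqref{eq:lambda}.
\end{proof}

\subsection{Large $K$ limit}\label{sec:limit}

From now on we assume \eqref{eq:scaling} and, unless stated otherwise, $a<1$. Set $c=a+b-1$ and $d=b-a>0$, so that $|c|<1+d$, and
\begin{align*}
D(s)&=(1-s)+d^2s-c^2s(1-s)=(1-(1+d)s)^2+4b(1-a)s(1-s),\\
W(s)&=\frac{(\xi-s)D(s)}{4s(1-s)} .
\end{align*}
The polynomial $D$ is positive on $[0,1]$, and $W$ is the semiclassical potential of \eqref{eq:L}. Its derivative
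\[
4W'(s)=c^2-\frac{\xi}{s^2}-\frac{(1-\xi)d^2}{(1-s)^2}
\]
is strictly concave on $(0,1)$ and negative at $s=\xi$. The maximum of $4W'$ is $c^2-g^3$, attained at $s_0=\xi^{1/3}/g$, where
\[
g(\xi)=\xi^{1/3}+d^{2/3}(1-\xi)^{1/3}.
\]
We have $s_0<\xi$ exactly when $\xi>1/(1+d)$. On this range $g$ decreases from $(1+d)^{2/3}$ to $1$, and $g(1/c)>c^{2/3}$ if $c>1$. Define
\begin{equation}\label{eq:xi2}
\xi_2=1\ \text{ if } c\le1,\qquad\quad g(\xi_2)=c^{2/3},\ \ \xi_2\in(1/c,1)\ \text{ if } c>1 .
\end{equation}
It follows that $W'<0$ on $(0,\xi]$ when $\xi<\xi_2$. When $\xi>\xi_2$, $W$ has a unique local minimum $s_*\in(0,\xi)$, which is nondegenerate and lies below $s_0$.

For $\xi<\xi_2$ and $\kappa\ge0$, define $E=E(\kappa,\xi)\ge0$ by the quantization condition
\begin{equation}\label{eq:N}
\kappa=N(E,\xi):=\frac1\pi\int_0^\xi\sqrt{\frac{(E-W(s))_+}{p(s)}}\,\dd s .
\end{equation}
Written as a contour integral in $z=s/\xi$, $N$ is analytic up to $E=0$ and $\xi=0$. Elementary integrations give $E(\kappa,0)=\kappa(1+\kappa)$ and $\partial_\kappa E(0,\xi)=\sqrt{D(\xi)}$. With $\sL(x)=x\log|x|$, let
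\begin{align}
\ell(\kappa)&=\sum_{x\in\{a,b\}}\bigl[\sL(x+\kappa)+\sL(1+\kappa-x)\bigr]+2\sL(\kappa)+2\sL(1+\kappa)-4\sL(1+2\kappa),\notag\\
\Lambda(\kappa,\xi)&=\ell(\kappa)+(1+2\kappa)\log\xi+\int_0^\xi\Bigl(\frac{\partial_\kappa E(\kappa,s)}{1-s}-1-2\kappa\Bigr)\frac{\dd s}{s}. \label{eq:Lambda}
\end{align}
The function $\Lambda_0(\xi)=\Lambda(0,\xi)$ makes sense on all of $(0,1)$. Its derivative is $\sqrt{D(\xi)}/(\xi(1-\xi))$, so it increases from $-\infty$ to $+\infty$. We call its zero $\xi_1$. For $b\ne1$ it has the closed form (Appendix \ref{app:elem})
\begin{equation}\label{eq:Lambda0}
\Lambda_0=\Phi(u_+)-\Phi(u_-),\qquad \Phi(u)=\log\frac{|u|^{1-a}|1-u|^{a}}{|1-\xi u|^{b}},
\end{equation}
where $u_+\in(0,1)$ and $u_-$ are the roots of $\xi(1-b)u^2-(1-c\xi)u+1-a$.

The next two lemmas are proved in Appendices \ref{app:spec} and \ref{app:per} respectively.

\begin{lemma}\label{lem:spec}
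Fix $\bar\xi<\xi_2$ and $0<\kappa_0<\kappa_1$. There is a constant $C$ such that, for large $K$ and $0<\xi\le\bar\xi$:
\begin{enumerate}[(a)]
\item $|\chi_k-K\partial_\kappa E(k/K,\xi)/(1-\xi)|\le CK^{7/8}$ if $\kappa_0\le k/K\le\kappa_1$, where $E$ is computed with $(\beta_1/K,\beta_2/K)$ in place of $(a,b)$;
\item $|\chi_k-m_k|\le CK^3\xi$ if $k\le\kappa_1K$ and $\xi\le K^{-2}$;
\item $\chi_k\ge e^{-CK}$ if $k\le\kappa_1K$;
\item $|\lambda_k|\le e^{CK-k/C}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:per}
For $\xi<\xi_2$, the function $\Lambda(\cdot,\xi)$ is strictly decreasing. Moreover $\xi_1<\xi_2$. If $c>1$, then as $\xi\uparrow\xi_2$ the function $\Lambda(\cdot,\xi)$ has a zero $\kappa_*\to1-a$, and
\[
E(\kappa_*,\xi)=W(s_0)+O\bigl((\xi_2-\xi)^{3/2}\bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\beta_1/K\to a$ and $\beta_2/K\to b$, with $0<a<\min(1,b)$.
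\begin{enumerate}[(i)]
\item For every $\xi<\xi_1$ we have $(1-\xi)^{\beta_1\beta_2}\cZ_K\to1$.
\item If the limits \eqref{eq:r} exist, then for almost every $\xi\in(0,\xi_2)$,
\begin{equation}\label{eq:F}
\lim_{K\to\infty}\cF_K=\cF_0+\int_0^\infty\bigl(\Lambda(\kappa,\xi)-r_1-r_2\mathbf 1_{\kappa>b-1}\bigr)_+\,\dd\kappa .
\end{equation}
\item For generic exponents, $\cF_K\to\cF_0+\Delta(\xi)$ for almost every $\xi\in(0,\xi_2)$ and every $\xi\in(\xi_2,1)$. Here $\Delta$ is the continuous function on $(0,1)$ defined by
\[
\Delta=\int_0^\infty\Lambda(\kappa,\xi)_+\,\dd\kappa\quad(\xi<\xi_2),\qquad \xi(1-\xi)\Delta'=W(s_*)\quad(\xi>\xi_2).
\]
It is strictly positive for $\xi>\xi_1$, so the range in (i) cannot be extended past $\xi_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Euler's integral, $f(s)$ is proportional to
\[
\int_0^1u^{K-\beta_1-1}(1-u)^{\beta_1}(1-su)^{-\beta_2-1}\dd u .
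\]
The integrand is positive, so $(\tilde f/f)'=O(K^2)$ on $[0,\xi]$. Laplace's method gives, uniformly on $[0,\xi]$ and with $u_+$ evaluated at $s$,
\[
\frac{f'(s)}{Kf(s)}\to\frac{bu_+}{1-su_+}=\frac{\sqrt{D(s)}-1+(1+d)s}{2s(1-s)} .
\]
With Stirling's formula we get $|\binom{\beta_1}{K}\binom{\beta_2}{K}|\rho f^2\le e^{K\Lambda_0(s)+o(K)}$. By \eqref{eq:kernel}, the Hilbert--Schmidt norm of $\cK$ is then at most $e^{K\Lambda_0(\xi)+o(K)}$, which is exponentially small. Lemma \ref{lem:spec}(d) now gives $\sum_k|\lambda_k|\to0$.

(ii) Let $k/K\to\kappa>0$ with $\kappa\ne b-1$. Split the integral in \eqref{eq:lambda} at $s=K^{-3}$. Use Lemma \ref{lem:spec}(b) below this point and (a) above it, which leaves an error $O(K^{7/8}\log K)$. In
\[
\binom{\beta+k}{m_k}=\frac{\Gamma(\beta+k+1)}{m_k!\,\Gamma(\beta-K-k)}
\]
the reflection formula produces a factor $\sin\pi\beta$ when $\beta<K+k$. Stirling's formula then gives
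\begin{equation}\label{eq:rate}
K^{-1}\log|\lambda_k|\to\Lambda(\kappa,\xi)-r_1-r_2\mathbf 1_{\kappa>b-1}.
\end{equation}
Therefore $K^{-1}\log|1-\lambda_k|$ tends to the positive part of the right side, unless the latter is zero. By Lemma \ref{lem:per} that happens for at most one $\kappa$.

We need a dominating bound. Each nonzero $|\lambda_k|$ is strictly increasing in $\xi$, so by (d) the function $\cZ_K$ has $O(K)$ zeros in $(0,\bar\xi]$. By the Borel--Cantelli lemma, almost every $\xi<\bar\xi$ is at distance more than $e^{-K}$ from these zeros for all large $K$. Fix such a $\xi$, and choose $\kappa_1$ so large that, by (d), $\sum_{k>\kappa_1K}|\lambda_k|\to0$. If $k\le\kappa_1K$ and $\lambda_k>0$, then $\log\lambda_k$ has no zero within $e^{-K}$ of $\xi$, and its slope is at least $e^{-CK}$ by (c). Hence $|1-\lambda_k|\ge e^{-C'K}$, a bound which is trivial if $\lambda_k\le0$. Together with (d), this shows that $K^{-1}\log|1-\lambda_k|$ is uniformly bounded. Dominated convergence gives \eqref{eq:F}.

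(iii) For $\xi<\xi_2$ this is (ii). In Appendix \ref{app:disc} we show that the limit exists for every $\xi>\xi_2$, that it has the stated derivative, and that it has no jump at $\xi_2$. Positivity follows from $\Lambda_0>0$ on $(\xi_1,\xi_2)$ and from $W(s_*)>0$.
\end{proof}

\begin{corollary}\label{cor:liouville}
Let $(\beta_1,\beta_2)=(aK,bK)$. For a dense $G_\delta$ set of $(a,b)$ with $0<a<\min(1,b)$, and almost every $\xi\in(\xi_1,\xi_2)$, the limit points of $\cF_K$ fill the interval $[\cF_0,\cF_0+\Delta]$.
\end{corollary}

\begin{proof}
Fix a nonempty open set $O\subset(0,\infty)^2$ and an integer $K_0$. The pairs $(a,b)$ for which $-K^{-1}(\log|\sin\pi aK|,\log|\sin\pi bK|)\in O$ for some $K\ge K_0$ form an open dense set. So on a dense $G_\delta$ every $(r_1,r_2)$ occurs along a subsequence. The null set in the proof of (ii) serves all subsequences at once, and the integral in \eqref{eq:F} takes exactly the values in $[0,\Delta]$.
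\end{proof}

\subsection{Phase transitions: generic exponents}

Let $\xi_1<\xi<\xi_2$. By \eqref{eq:rate} and Lemma \ref{lem:spec}(d), $\Lambda\to-\infty$ as $\kappa\to\infty$. So $\Lambda(\cdot,\xi)$ has a unique zero $\kappa_*(\xi)$, which is continuous and strictly increasing in $\xi$. Differentiating $\Delta=\int_0^{\kappa_*}\Lambda\,\dd\kappa$ gives
\begin{equation}\label{eq:dDelta}
\xi(1-\xi)\Delta'=E(\kappa_*,\xi).
\end{equation}

\begin{theorem}\label{thm:trans}
Let $0<a<\min(1,b)$ and let the exponents be generic.
\begin{enumerate}[(i)]
\item As $\xi\downarrow\xi_1$,
\[
\Delta\sim\frac{D(\xi_1)}{4\xi_1^2(1-\xi_1)^2}\,\frac{(\xi-\xi_1)^2}{|\log(\xi-\xi_1)|},
\]
with $4$ replaced by $6$ if $b=1$.
\item If $a+b>2$, there is a function $\Delta_{\mathrm{an}}$, analytic near $\xi_2$, such that $\Delta-\Delta_{\mathrm{an}}=O(|\xi-\xi_2|^{5/2})$. As $\xi\downarrow\xi_2$, $\Delta-\Delta_{\mathrm{an}}\sim-C(\xi-\xi_2)^{5/2}$ with $C>0$.
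\item If $a+b>2$ and $\xi_1<\xi<\xi_2$, then $\cZ_K$ has $\frac12\kappa_*(\xi)K+o(K)$ zeros in $(0,\xi)$, counted with multiplicity. Consequently $\liminf\cF_K=-\infty$ on a dense subset of $(\xi_1,\xi_2)$.
\end{enumerate}
\end{theorem}

Part (iii) shows that the exceptional set in Theorem \ref{thm:main} cannot be removed.

\begin{proof}
(i) For $b\ne1$, \eqref{eq:Lambda} gives $\Lambda=\Lambda_0+2\kappa\log\kappa+O(\kappa)$. Hence $\kappa_*\sim\Lambda_0/(2|\log\Lambda_0|)$ and $\Delta\sim\Lambda_0^2/(4|\log\Lambda_0|)$. Now insert $\Lambda_0\sim\Lambda_0'(\xi_1)(\xi-\xi_1)$. For $b=1$ the coefficient of $\kappa\log\kappa$ is $3$.

(ii) Define $\Delta_{\mathrm{an}}$ by $\xi(1-\xi)\Delta_{\mathrm{an}}'=W(s_0)$ and $\Delta_{\mathrm{an}}(\xi_2)=\Delta(\xi_2)$. For $\xi<\xi_2$ apply \eqref{eq:dDelta} and Lemma \ref{lem:per}. For $\xi>\xi_2$, note that $W'(s_0)=(c^2-g^3)/4$ has a simple zero at $\xi_2$, while $W''(s_0)=0$ and $W'''(s_0)<0$. Taylor expansion at $s_0$ gives $W(s_*)-W(s_0)\sim-C'(\xi-\xi_2)^{3/2}$ with $C'>0$.

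(iii) The number of zeros is the number of $k$ with $\lambda_k(\xi)>1$. By Lemma \ref{lem:per}, $\kappa_*<1-a<b-1$. For $K+k<\beta_2$, the binomial coefficient in \eqref{eq:lambda} containing $\beta_2$ is positive, while the one containing $\beta_1$ alternates in sign. The count follows from \eqref{eq:rate} and Lemma \ref{lem:spec}(d). Every subinterval of $(\xi_1,\xi_2)$ thus contains zeros for all large $K$. So the open sets $\bigcup_{K\ge j}\{\cF_K<-j\}$ are dense there, and Baire's theorem applies.
\end{proof}

\subsection{Phase transition: integer versus generic exponents}

We now cross the surface $a=1$, beyond which all terms of \eqref{eq:Z} are positive.

\begin{theorem}\label{thm:a1}
Consider a point $(a,b,\xi)$ with $a=1$ and $b\xi>1$. In a neighbourhood of it, the following hold for $a\ne1$.
\begin{enumerate}[(i)]
\item For generic exponents, $\cF_K$ converges to
\[
\cF=\tfrac12(1-a)^2\log|1-a|+(\text{an analytic function of } a,b,\xi).
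\]
\item For integer exponents, $\cF_K$ converges to $\cF_0$ if $a<1$ and to $\cF$ if $a>1$. This limit extends continuously to $a=1$, where its first derivative in $a$ has a nonzero jump.
\end{enumerate}
\end{theorem}

\begin{proof}
In Appendix \ref{app:a1} we prove (i), and we show that $\cF_K\to\cF$ for all exponents with $\beta_1\ge K$, including the case $a=1$. Put $\Delta=\cF-\cF_0$. Taking $\beta_1=K$ shows that $\Delta=0$ at $a=1$. For integer exponents \eqref{eq:fred} is a probability, so $\Delta\le0$ for $a>1$. Thus $\partial_a\Delta\le0$ at $a=1$, for every $\xi>1/b$.

At $a=1$ we have $s_*=1/b$, and the second expression for $D$ gives $\partial_aW(s_*)=1-b\xi$. Therefore
\[
\partial_\xi\partial_a\Delta\big|_{a=1}=-\frac{b\xi-1}{\xi(1-\xi)}<0 ,
\]
and so $\partial_a\Delta<0$ at $a=1$ for every $\xi>1/b$.
\end{proof}

\subsection{The critical asymmetry}

We return to the variables $(\gamma,v,t)$ of \cite{ST}. The surface $a=1$ is $\gamma=\gamma_3:=1/(1-v)$. On it, $b\xi>1$ is equivalent to $v>v_c$.

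\begin{corollary}\label{cor:rays}
Fix $t,v\in(0,1)$ and let $0<\gamma<\gamma_3$. If $v\le v_c$, then $\xi<\xi_1$ for all these $\gamma$. If $v>v_c$, there are couplings $0<\gamma_1<\gamma_2<\gamma_3$ such that $\xi-\xi_j$ has the sign of $\gamma-\gamma_j$. The first is the zero of $\Lambda_0$, and the second is the root larger than $1/2$ of
\[
t^{2/3}+(1-t^2)^{1/3}(2v\gamma)^{2/3}=(2\gamma-1)^{2/3}.
\]
At fixed $v$, $\gamma_1\to0$ as $t\to1$.
\end{corollary}

\begin{proof}
The points $u_\pm$ are critical for $\Phi$, so the derivative of $\Lambda_0/\gamma$ with respect to $1/\gamma$ is $\log|u_+/u_-|$. If $b<1$ then $u_->1$. If $b>1$ then $u_-<0$ and $u_++u_-=(c\xi-1)/(\xi(b-1))$. Hence $\Lambda_0/\gamma$ increases with $\gamma$ while $c\xi<1$, and decreases afterwards. By \eqref{eq:Lambda},
\[
\lim_{\gamma\to0}\Lambda_0=\log\xi,\qquad \lim_{\gamma\to\gamma_3}\Lambda_0=\int_{1/b}^\xi\frac{|1-bs|}{s(1-s)}\,\dd s ,
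\]
with $b$ evaluated at $\gamma_3$, where $c=b$. If $v\le v_c$, then $\Lambda_0/\gamma$ increases all the way to a nonpositive limit. If $v>v_c$, it changes sign exactly once. The last assertion holds because $\Lambda_0\to\infty$ as $\xi\to1$.

By \eqref{eq:xi2}, $\xi>\xi_2$ means that $c\xi>1$ and $g<c^{2/3}$. For $\gamma>1/2$ each inequality persists when $\gamma$ increases; for the second one, divide by $\gamma^{2/3}$. If $v>v_c$, both hold at $\gamma_3$, and the second fails where $c\xi=1$. This gives $\gamma_2$, and $\gamma_1<\gamma_2$ because $\xi_1<\xi_2$.
\end{proof}

\section{Outlook}

Two ranges are not covered here. The first is $\xi>\xi_2$ with non-integer exponents that are not generic. There $W$ has a second well, and Lemma \ref{lem:spec}(a) does not apply. The second is $v>1$, where the exponents have opposite signs. Proposition \ref{prop:product} holds in both. We have also not shown that the critical surfaces found above are the only ones, and the term $\sL(1+\kappa-b)$ in \eqref{eq:Lambda} suggests a further weak singularity where $\kappa_*=b-1$.

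At $\xi_2$ three branch points merge, as at the critical point of pure gravity. One therefore expects a double-scaling limit described by Painlev\'e I, with the real zeros of $\cZ_K$ becoming its poles. It would be interesting to identify the solution that appears.

\appendix

\section{Semiclassical estimates}\label{app:spec}

We prove Lemma \ref{lem:spec}. In this Appendix $(a,b)$ stands for $(\beta_1/K,\beta_2/K)$. Set
\[
x=\int_s^\xi\frac{\dd s}{\sqrt p}\in(0,X),\qquad \phi=(\rho^2p)^{1/4}\psi .
\]
This map is an isometry onto $L^2((0,X),\dd x)$. It turns $L\psi=K^2E\psi$ into
\[
-\phi''+V\phi=K^2E\phi,\qquad V=K^2W-\frac1{4x^2}+KV_1,
\]
where primes now denote derivatives in $x$. In the variable $z=s/\xi$ the coefficients are smooth up to $\xi=0$, so the following bounds are uniform in $\xi\le\bar\xi$.
\begin{itemize}
\item Away from $X$, the functions $W$ and $V_1$ and their derivatives are bounded, and $W=O(x^2)$.
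\item Near $X$, $W\asymp(X-x)^{-2}$ and $W'\asymp(X-x)^{-3}$, while $V_1=O(W)$ and $V_1'=O(W')$.
\item Since $\bar\xi<\xi_2$, $W'$ is positive and bounded below away from $x=0$.
\end{itemize}
The solution regular at $x=0$ behaves as $A\sqrt x$. For the normalized eigenfunction,
\begin{equation}\label{eq:A}
2A^2=(1-\xi)\chi_k .
\end{equation}
An eigenfunction vanishes at $X$ like $(X-x)^{K+1/2}$. Integrating the identity $(\phi'^2+(K^2E-V)\phi^2)'=-V'\phi^2$ then gives, for $x_1$ bounded away from $0$,
\begin{equation}\label{eq:tail}
\int_{x_1}^X\phi^2\,\dd x\le\frac{C}{K^2}\bigl(\phi'^2+(K^2E-V)\phi^2\bigr)(x_1).
\end{equation}

\subsection*{Proof of (a)}
Let $E$ lie in a compact subset of $(0,\infty)$, and let $\phi$ be the regular solution. Let $W(x_*)=E$, and put $x_0=K^{-1/2}$ and $x_1=x_*-K^{-1/4}$.

On $(0,x_0]$ we have $V+1/(4x^2)=O(K)$. Variation of constants shows that $\phi$ and $\phi'$ agree with $A\sqrt x\,J_0(K\sqrt E\,x)$ and its derivative, up to $O(K^{-1/2})$ times their envelopes.

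On $[x_0,x_1]$ put $\omega=\sqrt{K^2E-V}$, $\phi=\sqrt{I/\omega}\,\sin\vartheta$ and $\phi'=\sqrt{I\omega}\,\cos\vartheta$. Then
\[
(\log I)'=-\frac{\omega'}{\omega}\cos2\vartheta,\qquad \vartheta'=\omega+\frac{\omega'}{2\omega}\sin2\vartheta .
\]
Here $V'$ and $V''$ are $O(K^2)$ and $\omega\ge K^{7/8}/C$. Thus $\omega'/\omega=O(K^{1/4})$ and $(\omega'/\omega)'=O(K^{1/2})$. One integration by parts shows that $\log I$ varies by $O(K^{-3/8})$. Matching with the Bessel function at $x_0$ gives $I=(2A^2/\pi)(1+O(K^{-3/8}))$. Another integration by parts replaces $\sin^2\vartheta$ by $1/2$, and so
\begin{equation}\label{eq:mass}
\int_0^{x_1}\phi^2\,\dd x=\frac{A^2}{\pi K}\Bigl(\int_0^{x_*}\frac{\dd x}{\sqrt{E-W}}+O(K^{-1/8})\Bigr)=\frac{2A^2}{K}\bigl(\partial_EN+O(K^{-1/8})\bigr).
\end{equation}

The equation for $\vartheta$ counts the zeros of $\phi$ in $[x_0,x_1]$. There are $O(K^{1/2})$ zeros before $x_0$ and, by Sturm comparison, $O(K^{5/8})$ after $x_1$. In total there are $KN(E,\xi)+O(K^{5/8})$. The oscillation theorem gives $E_k=E(k/K,\xi)+O(K^{-3/8})$ for $\kappa_0\le k/K\le\kappa_1$.

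For $E=E_k$, the right side of \eqref{eq:tail} is $CK^{-2}\omega(x_1)I(x_1)=O(A^2K^{-9/8})$. Normalization, \eqref{eq:A} and \eqref{eq:mass} now give (a).

\subsection*{Proof of (b)}
Let $\Psi$ be $(1-\xi z)^{Kd/2}\psi$, normalized by $\int_0^1\Psi^2z^K\dd z=1$. Then $\chi_k=\Psi(1)^2$. The quadratic form of $L$ is
\[
q_\xi=\int_0^1\Bigl[z(1-z)(1-\xi z)\Bigl(\partial_z\Psi+\frac{Kd\,\xi\,\Psi}{2(1-\xi z)}\Bigr)^2-(n-1)(\beta_2+1)\xi(1-z)\Psi^2\Bigr]z^K\dd z .
\]
It is holomorphic in $\xi$, with $|q_\xi-q_0|\le C|\xi|(q_0+K^2\|\Psi\|^2)$ for $|\xi|\le1/2$. The eigenvalues of $q_0$ are $k(k+K+1)$. Their gaps exceed $K$, and they are $O(K^2)$ in our range.

By analytic perturbation theory \cite[Ch.~VII, \S4]{Kato}, the $k$th eigenvalue and eigenfunction are holomorphic on a disc $|\xi|\le1/(CK)$. There the eigenvalue is $O(K^2)$ and $\|\Psi\|=O(1)$. The differential equation shows that $|\Psi(z)-\Psi(1)|\le|\Psi(1)|/2$ for $0\le1-z\le1/(CK^2)$. Hence $\chi_k=O(K^2)$ on the disc, and Cauchy's estimate gives (b).

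\subsection*{Proof of (c)}
For $k\le\kappa_1K$ the $E_k$ are bounded, from above by the proof of (a) and from below by \eqref{eq:L}. Gronwall's inequality bounds $\phi$ on $(0,X/2]$, and $\phi'(X/2)$, by $e^{CK}|A|$. With \eqref{eq:tail} at $x_1=X/2$, this gives $1\le e^{C'K}A^2$.

\subsection*{Proof of (d)}
Since $V\ge-1/(4x^2)-CK$, comparison with the Bessel operator gives $K^2E_k\ge k^2/C-CK$. By Euler's integral, $|\cK|\le e^{CK}$ on a fixed complex neighbourhood of $[0,\bar\xi]^2$. The coefficients of $\partial_s^2$, $\partial_s$ and $1$ in $L$ are polynomials of size $O(1)$, $O(K)$ and $O(K^2)$. Cauchy's estimates, with steps of size $1/(Cj)$, give
\[
|\lambda_k|\,|K^2E_k|^j=|\langle\psi_k,(L_s^j\cK)\psi_k\rangle|\le e^{CK}\bigl(C(j+K)\bigr)^{2j}.
\]
For a large constant $C'$, take $j=\lfloor k/C'\rfloor$ if $k\ge C'K$, and $j=0$ otherwise. \qed

\section{Periods}\label{app:per}

\subsection{An elementary integral}\label{app:elem}

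Let $b\neq1$, and write $s$ for $\xi$ in \eqref{eq:Lambda0}. The quadratic defining $u_\pm$ has discriminant $D(s)$, and its roots are the critical points of $\Phi$. Hence
\[
\partial_s\bigl(\Phi(u_+)-\Phi(u_-)\bigr)=\frac{bu_+}{1-su_+}-\frac{bu_-}{1-su_-}=\frac{\sqrt{D(s)}}{s(1-s)} .
\]
As $s\to0$ we have $u_+\to1-a$ and $u_-\sim1/(s(1-b))$, so $\Phi(u_+)-\Phi(u_-)=\log s+\ell(0)+o(1)$. This proves \eqref{eq:Lambda0}.

Continued to complex $s$, the difference vanishes at a zero $\sigma\ne1$ of $D$, where $u_+=u_-$. The computation also allows $a=b$. After rescaling the parameters by a factor $\theta>0$, it gives, as $s\downarrow0$,
\begin{multline}\label{eq:elem}
\re\int_\sigma^s\frac{\sqrt{\theta^2(1-s)+d^2s-c^2s(1-s)}}{s(1-s)}\,\dd s\\
=\theta\log s+\sum_{\pm,\pm}\sL\Bigl(\frac{\theta\pm c\pm d}{2}\Bigr)-2\sL(\theta)+o(1).
\end{multline}
Here $\sigma\neq1$ is a zero of the radicand, and the square root tends to $\theta$ at $0$.

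\subsection{The exponent as a period}

Let $\kappa>0$ and $\xi<\xi_2$, and consider the curve
\[
y^2=\frac{W(s)-E(\kappa,\xi)}{p(s)} .
\]
Its branch points are $\xi$ and the three roots of $W=E$. One root $s_1$ is simple and lies in $(0,\xi)$. The others, $s_2$ and $s_3$, lie outside $[0,\xi]\cup\{1\}$, with $s_3=\infty$ if $c=0$. The residues of $y\,\dd s$ above $0,1,\infty$ are $\pm\frac12,\pm\frac d2,\pm\frac c2$. For the cycle $\mathcal A$ around $[s_1,\xi]$, \eqref{eq:N} reads $\oint_{\mathcal A}y\,\dd s=2\pi\ii\kappa$.

If $s_2=s_3$, the residue theorem forces $\kappa\in\{(\pm1\pm c\pm d)/2\}$. For $\kappa$ outside this finite set, the curve therefore has genus one for all $\xi<\xi_2$. Choose a cycle $\mathcal B$ with $\mathcal A\cdot\mathcal B=1$, and put
\[
S=\re\oint_{\mathcal B}y\,\dd s .
\]
This does not depend on the choice of $\mathcal B$, because $\kappa$ and the residues are real. We claim that $S=\Lambda$.

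The residues are constant, so $\partial_\kappa y\,\dd s$ is holomorphic, with $\mathcal A$-period $2\pi\ii$. If $\tau$ is the period ratio, then
\begin{equation}\label{eq:tau}
\partial_\kappa S=-2\pi\im\tau<0 .
\end{equation}
At fixed $\kappa$, the differential $\partial_\xi y\,\dd s$ has zero $\mathcal A$-period, and its only pole is at $s=\xi$. Write $s=\xi+\zeta^2$ and $\eta^2=E/(\xi(1-\xi))$. Then
\[
\partial_\xi y\,\dd s=(\eta\zeta^{-2}+O(1))\,\dd\zeta,\qquad \partial_\kappa y\,\dd s=(2\partial_\kappa\eta+O(\zeta^2))\,\dd\zeta .
\]
Riemann's bilinear relation gives an identity of Matone type \cite{Ma},
\[
\partial_\xi S=2\eta\,\partial_\kappa\eta=\frac{\partial_\kappa E}{\xi(1-\xi)}=\partial_\xi\Lambda .
\]

It remains to compare $S$ and $\Lambda$ as $\xi\to0$. Write $S=2\re\int_{s_2}^{s_1}y\,\dd s$, split the path at $s=\sqrt\xi$, and put $\theta=1+2\kappa$. We have
\[
4y^2=\frac{D(s)}{s^2(1-s)^2}+\frac{4E}{s(1-s)(s-\xi)},\qquad 1+4E=\theta^2+O(\xi).
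\]
Up to $o(1)$, the outer part is \eqref{eq:elem} with upper limit $\sqrt\xi$. In the variable $\xi/s$, the inner part is the same integral with $(c,d)$ replaced by $(1,0)$. The overall sign is fixed by $\partial_\xi S>0$. The two parts add up to $\theta\log\xi+\ell(\kappa)+o(1)$, which proves the claim.

By continuity, $S=\Lambda$ wherever the curve has genus one. Since $\Lambda$ is continuous in $\kappa$, \eqref{eq:tau} shows that it is strictly decreasing.

\subsection{The cusp}

If $c\le1$, then $\xi_1<1=\xi_2$. Let $c>1$, let $\epsilon=\xi_2-\xi>0$ be small, and let $E$ be close to $\bar E=W(s_0)$. Near $s_0$,
\[
W(s)-\bar E=-\alpha_1(s-s_0)-\alpha_3(s-s_0)^3+O((s-s_0)^4),\qquad \alpha_1\asymp\epsilon,\quad\alpha_3\asymp1,
\]
with both coefficients positive. So $s_1,s_2,s_3$ are close to $s_0$, and their mutual distances are all of order $\varrho=\max(\epsilon^{1/2},|E-\bar E|^{1/3})$. Take $\mathcal B$ around the segment $[s_1,s_2]$ and rescale $s-s_0$ by $\varrho$. The rescaled roots stay in a compact family of distinct triples, so
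\[
|S|\le C\varrho^{5/2},\qquad \im\tau\asymp1,\qquad \partial_EN\asymp\varrho^{-1/2}.
\]
By \eqref{eq:tau}, $-\partial_ES\asymp\varrho^{-1/2}$. Thus $|S|\le C\epsilon^{5/4}$ at $\bar E$, while moving $E$ by $\pm M\epsilon^{3/2}$, with $M\ge1$, changes $S$ by at least $M^{5/6}\epsilon^{5/4}/C$. For large $M$, it follows that $\Lambda$ vanishes at some $E$ within $M\epsilon^{3/2}$ of $\bar E>0$. In particular $\Lambda_0(\xi)>0$, so $\xi_1<\xi_2$.

In the limit $\epsilon\to0$ the curve becomes
\[
y=\frac{c\,(s-s_0)}{2s(1-s)}\sqrt{\frac{s-s_0}{s-\xi}} .
\]
Its residues at $0,1,\infty$ are $-\frac12,-\frac d2,\frac c2$. Hence $\kappa_*\to(1+d-c)/2=1-a$, which completes the proof of Lemma \ref{lem:per}. \qed

\section{Free energy from the discrete ensemble}\label{app:disc}

Until Appendix \ref{app:a1}, let $c>1$ and $\xi>\xi_2$, and let the exponents be generic. In the variables $h_i=Y_i+K-i$, \eqref{eq:Z} becomes
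\begin{gather}
\cZ_K=\frac{\xi^{-K(K-1)/2}}{\prod_{i=0}^{K-1}\Gamma(\beta_1-i)\Gamma(\beta_2-i)}\sum_{h_1>\dots>h_K\ge0}\ \prod_{i<j}(h_i-h_j)^2\prod_iw(h_i), \label{eq:disc}\\
w(h)=\frac{\Gamma(h+\beta_1-K+1)\,\Gamma(h+\beta_2-K+1)}{\Gamma(h+1)^2}\,\xi^h .\notag
\end{gather}
The weight alternates in sign for $h<K-\beta_1$ and is positive afterwards. We solve the positive part and then show that the rest is negligible. The form of the resolvent is suggested by the discrete loop equation of \cite{BGG}, but we verify it directly.

\subsection{The support}

Put $E_*=W(s_*)>0$ and
\[
Q=(h+a-1)(h+b-1),\qquad R=(1+\xi)h^2+(c\xi-1)h-E_*,\qquad \Pi=R^2-4\xi h^2Q .
\]
We claim that
\begin{equation}\label{eq:Pi}
\Pi=(1-\xi)^2(h-h_*)^2(h-h_-)(h-h_+),\qquad 1-a<h_*<h_-<h_+ .
\end{equation}
Comparing powers of $h$ gives the identity
\[
\mathcal E(\Theta,h):=R-\Theta h^2-\frac{\xi Q}{\Theta}=W(s)-E_*-\frac{(\Theta-1)(\Theta-\xi)}{\Theta}\bigl(h-\hat h(s)\bigr)^2,
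\]
where
\[
\Theta=\frac{\xi(1-s)}{\xi-s},\qquad \hat h(s)=\frac{(cs-1)(\xi-s)}{2(1-\xi)s}=\frac{1+c\xi-cs-\xi/s}{2(1-\xi)} .
\]
Each critical point of $W$ thus gives a critical point of $\mathcal E$, at which $\Theta^2h^2=\xi Q$. For $h>1-a$, let
\[
R_-(h)=\max_{\Theta>0}\mathcal E(\Theta,h)=R-2h\sqrt{\xi Q},
\]
which is a factor of $\Pi$.

Since $d>c-1$, we have $W'(1/c)<0$. Since $g<c^{2/3}$ and $c\xi>1$, we have $s_0>1/c$. Hence $s_*>1/c$ and $h_*:=\hat h(s_*)>0$. As $Q(h_*)>0$ and $b>1$, this forces $h_*>1-a$. At this point $\Theta>1$ and $W''>0$, so it is a nondegenerate saddle of $\mathcal E$ with value $0$. Therefore $R_-$ has a double zero at $h_*$, with $R_-''(h_*)>0$.

The function $W$ also has a critical point $\bar s<0$. There $W<0$, because $D$ has discriminant $16ab(a-1)(b-1)<0$. Moreover $\Theta>0$ and $\hat h(\bar s)>h_*$, so $R_-(\hat h(\bar s))=W(\bar s)-E_*<0$. Since $R_-\to+\infty$, it has two further zeros beyond $h_*$. This proves \eqref{eq:Pi}.

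We need the sign of $R$ at three points. By \eqref{eq:Pi}, $R_->0$ on $[1-a,h_*)$, so $R(1-a)>0$. As $R$ increases for $h>0$, it is positive on $[1-a,\infty)$. On $(-\infty,1-b]$ we have $R^2\ge\Pi>0$, so $R(1-b)>0$. Finally, $R(0)<0$.

\subsection{The eigenvalue density}

Take $\sqrt\Pi\sim(1-\xi)h^2$ with cut $[h_-,h_+]$. It is positive for real $h<h_*$. By the signs just found,
\[
\Theta(h)=\frac{R+\sqrt\Pi}{2h^2}=\frac{2\xi Q}{R-\sqrt\Pi}
\]
is holomorphic and nonzero off the cut, with $\Theta(\infty)=1$. Hence
\[
-\log\Theta(h)=\int\frac{\dd\mu(h')}{h-h'},
\]
where $\mu$ has density $\pi^{-1}\arg\Theta(h+\ii0)\in(0,\frac12)$ on $(h_-,h_+)$. Expanding $h^2\Theta+\xi Q/\Theta=R$ at infinity gives
\begin{equation}\label{eq:mom}
\int\dd\mu=1,\qquad \int h\,\dd\mu=\frac12+\frac{ab\,\xi+E_*}{1-\xi}.
\end{equation}

In the closed upper half-plane, with principal branches, define
\begin{align*}
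\mathcal V(h)&=(h+a-1)\log(h+a-1)+(h+b-1)\log(h+b-1)-2h\log h+h\log\xi,\\
\mathcal U(h)&=\mathcal V(h)+2\int\log(h-h')\,\dd\mu(h')-\text{const},\qquad \mathcal U(h_-)=0 .
\end{align*}
Then $e^{\mathcal U'}=(R-\sqrt\Pi)/(R+\sqrt\Pi)$. So $\re\mathcal U$ decreases on $[1-a,h_*]$, increases on $[h_*,h_-]$, vanishes on $[h_-,h_+]$ and decreases afterwards. It follows that $\mu$ maximizes
\[
\iint\log|h-h'|\,\dd\mu\,\dd\mu+\int\mathcal V\,\dd\mu
\]
among probability measures on $[h_*,\infty)$. We call the maximum $\mathcal I$.

\subsection{The alternating part}

Follow the path of steepest descent of $\re\mathcal U$ from the simple saddle $h_*$ into the upper half-plane. On it $\im\mathcal U=0$. It meets no critical point, because $\Pi$ has only real zeros. It cannot escape to infinity, where
\[
\mathcal U=h\log\xi+(c+1)\log h-2\pi\ii+\text{(a real constant)}+o(1).
\]
Indeed, escape would require $\im h$ to stay bounded and $\re h\to+\infty$, and then $\im\mathcal U<0$.

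On the real axis, $\im\mathcal U$ is negative on $[0,1-a)$ and on $(h_-,\infty)$. It equals $\pi(a-1-h)$ on $[1-b,0]$ and $\pi(c-1)$ to the left of $1-b$. It vanishes on $[1-a,h_-]$, but there $\mathcal U\ge\mathcal U(h_*)$. So the path ends at $a-1\in(1-b,0)$, and it does so transversally. With its mirror image it forms a closed curve $\mathcal C$ around $(a-1,h_*)$, on which
\[
\re\mathcal U\le\mathcal U(h_*)<0 .
\]
Here $\re\mathcal U$ and $\re\mathcal V$ are extended by reflection. Move $\mathcal C$ by $O(1/K)$ so that $K\mathcal C$ crosses the real axis at half-integers, and call the right crossing $H$.

The sum in \eqref{eq:disc} is the determinant, in the monomial basis, of the quadratic form $\mathsf M_++\mathsf M_-$ on real polynomials of degree less than $K$, where
\[
\mathsf M_+(P)=\sum_{h>H}P(h)^2w(h),\qquad \mathsf M_-(P)=\sum_{0\le h<H}P(h)^2w(h).
\]
The form $\mathsf M_+$ is positive definite. By the residue theorem,
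\[
\mathsf M_-(P)=\frac1{2\pi\ii}\oint_{K\mathcal C}P^2\,\hat w\,\dd z,\qquad \hat w(z)=w(z)\,\frac{\pi\sin\pi(z+\beta_1)}{\sin\pi\beta_1\,\sin\pi z},
\]
since the only poles of $\hat w$ inside are the integers in $[0,H)$. Let $C_K=(K/e)^{\beta_1+\beta_2-2K}$. Stirling's formula, the reflection formula and $r_1=0$ give
\[
|\hat w(Kh)|\le C_Ke^{K\re\mathcal V(h)+o(K)}\ \text{ on }\mathcal C,\qquad w(Kh)=C_Ke^{K\mathcal V(h)+o(K)}\ \text{ on }[h_-,h_+].
\]

For $1\le j\le K$, let $z_j$ be the integer part of $K$ times the $(j/K)$-quantile of $\mu$. These integers are distinct, because the density is below $1/2$. For the same reason, $K^{-1}\sum_{i\ne j}\log|h-z_i/K|$ differs from $\int\log|h-h'|\,\dd\mu$ by $o(1)$, uniformly for $h\in\mathcal C$ and for $h=z_j/K$. Lagrange interpolation at these nodes gives, on $\mathcal C$,
\[
|P(Kh)^2\hat w(Kh)|\le e^{K\re\mathcal U(h)+o(K)}\sum_jP(z_j)^2w(z_j).
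\]
Hence $|\mathsf M_-|\le e^{K\mathcal U(h_*)+o(K)}\mathsf M_+$, and $\det(\mathsf M_++\mathsf M_-)\sim\det\mathsf M_+$.

Now $\det\mathsf M_+$ is the partition function of a discrete Coulomb gas with positive weight and linear confinement. Its free energy is the maximum of the energy functional over probability measures of density at most $1$ \cite[Thm.~2.2 and its proof]{Jo}. The measure $\mu$ satisfies this constraint, so $\det\mathsf M_+=C_K^KK^{K^2}e^{K^2\mathcal I+o(K^2)}$. Applying Stirling's formula to the prefactor in \eqref{eq:disc}, again with $r_1=0$, we obtain
\begin{equation}\label{eq:FIII}
\lim_{K\to\infty}\cF_K=\cF:=1-\tfrac12\log\xi-\int_{a-1}^a\sL(x)\,\dd x-\int_{b-1}^b\sL(x)\,\dd x+\mathcal I .
\end{equation}
Since $\mu$ is a maximizer supported away from $h_*$, we have $\xi\partial_\xi\mathcal I=\int h\,\dd\mu$. By \eqref{eq:mom}, $\xi(1-\xi)\partial_\xi(\cF-\cF_0)=E_*=W(s_*)$, as required.

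\subsection{Continuity at $\xi_2$}

The functions $\cF_K$ are subharmonic in $|\xi|<1$ and vanish at $0$. By the matrix integral they are bounded above on compact sets, uniformly in $K$. By the Poisson--Jensen formula, on a disc containing $\xi_2$ each is the logarithmic potential of a measure of uniformly bounded mass, plus a uniformly bounded harmonic function.

The map $\zeta\mapsto\log|\cdot-\zeta|$ is continuous into $L^1$ of a real interval. So a subsequence of $\cF_K$ converges, in $L^1$ of an interval around $\xi_2$, to a function of the same form. Consider the difference of the means of this function over $[\xi_2,\xi_2+\epsilon]$ and $[\xi_2-\epsilon,\xi_2]$. A unit mass at $\xi_2+\epsilon\zeta$ contributes $\int_0^1\log|(x-\zeta)/(x+\zeta)|\,\dd x$, which is continuous in $\zeta$ and vanishes at $0$ and at $\infty$. By dominated convergence, the difference tends to $0$ with $\epsilon$. The limiting free energy has one-sided limits at $\xi_2$, by \eqref{eq:dDelta}, Lemma \ref{lem:per} and the derivative just computed. They are therefore equal.

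\subsection{Crossing $a=1$}\label{app:a1}

Let $b\xi>1$. As $a\uparrow1$ we have $\xi_2\to1/b$, so the above applies for $a<1$ close to $1$. At $a=1$,
\[
s_*=1/b,\qquad E_*=h_*=0,\qquad h_\pm=\frac{(1\pm\sqrt{b\xi})^2}{1-\xi}>0,
\]
and $s_*$ is a nondegenerate critical point of $W$. Hence $E_*$, $h_*$, $h_\pm$ and the values of $\Theta$ on a contour around the cut are analytic in $(a,b,\xi)$ across $a=1$. So are $\mathcal I$ and the identities satisfied by $\mu$. At $a=1$ we have $\re\mathcal U<0$ on $[0,h_-)\cup(h_+,\infty)$. This persists for $a>1$ close to $1$, by the formula for $\mathcal U'$ near $h_-$ and beyond $h_+$, and by continuity elsewhere.

If $\beta_1\ge K$, all weights in \eqref{eq:disc} are positive and no reflection formula is needed. So \eqref{eq:FIII} holds with no arithmetic condition. Its only term that is not analytic at $a=1$ is $-\int_{a-1}^a\sL$, whose singular part is $\frac12(1-a)^2\log|1-a|$. This completes the proofs of Theorems \ref{thm:main} and \ref{thm:a1}. \qed

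\end{document}
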